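# A Sharp Condition for the Bayes Optimal Grouping to Recover the True Groups of a Categorical Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

The MODL method groups the values of a categorical attribute by choosing the most probable partition under a hierarchical uniform prior. We ask whether this partition is the true one when the number $I$ of values is large. We assume a fixed number $K_0$ of true groups, with positive shares of the values and distinct positive class distributions. The frequencies of the values tend to infinity, with ratios subexponential in $I$.

If, for every $r$, the $r$ largest groups hold a share of the values below $\pi\log(1+r/K_0)$, then $O(\log I)$ instances per value give exact recovery, with the best possible constant. If one of these bounds is exceeded and the frequencies are equal, the method builds too many groups until the frequency is exponential in $I$, at a rate that we compute. The condition is the same for every number of classes. It always holds for one or two groups and can fail for three. An extra cost of $I/\pi$ per group removes the condition, and no smaller multiple of $I$ does.

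**Keywords:** grouping, Bayesianism, model selection, exact recovery, Gaussian quantization

## 1 Introduction

Attributes such as postal codes or product identifiers take thousands of values, many of which carry the same information about the class. A grouping method should gather these values without being told how many groups there are. The MODL method (Boullé, 2005) does so with no tuning parameter. That paper proves that, with two classes, an attribute with one instance per value is reduced to a single group. Its experiments find one group in pure noise and eight groups in a mixture of eight. In both experiments, the true groups have equal sizes.

Recovery guarantees exist for other grouping methods. Stokell et al. (2021), Nowakowski et al. (2022) and Behdin et al. (2026) give sufficient conditions under which tuned penalties fuse the right levels in a regression. In block models, Hu et al. (2016) study a penalty proportional to the number of nodes times the logarithm of the number of groups, and obtain consistency when its coefficient is large enough.

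On the negative side, hard assignments bias likelihood estimates (Bryant and Williamson, 1978), and K-means type criteria implicitly assume equal proportions (Celeux and Govaert, 1992). Dirichlet process mixtures are inconsistent for the number of components (Miller and Harrison, 2014), and Rajkowski (2016) studies their most probable partition through a limiting criterion. We know of no result that identifies the group sizes for which MODL succeeds.

We identify these sizes here, apart from a boundary case, for a fixed number of true groups and growing frequencies. We first reduce the MODL criterion to a quantization problem for the Gaussian distribution, in the spirit of Pollard (1981). We then show that, whatever the number of classes, it is enough to test whether cutting the largest groups in two pays. With more than two classes, this step uses theorems from the recent preprints of Gou and Long (2026) and Mulgund (2026).

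Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in Appendix A.

## 2 Recovery of the True Groups

### 2.1 Presentation

Consider a true group that holds a share $w$ of the values, all equally frequent. Its values have the same class distribution, but their observed class proportions fluctuate. Cutting the group in two along these fluctuations raises the log-likelihood by about $wI/\pi$. This gain does not shrink as more instances are collected. The prior charges about $I\log K$ for a partition into $K$ groups, so the cut costs only $I\log(1+1/K)$.

A large group can therefore be split because many other groups are present. To get an exact condition, we must also handle simultaneous cuts of several groups into any number of pieces.

### 2.2 Definition of a Planted Pattern

**Notations:**

- $I$, $J$, $n$: numbers of values, classes and instances, with $d=J-1\ge1$
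- $n_i$: frequency of value $i$, with $m=\min_i n_i$
- $N_i=(n_{i1},\dots,n_{iJ})$: class counts of value $i$
- $N_S=\sum_{i\in S}N_i$: class counts of a group $S$

Logarithms are natural. For a partition $P$ into $K$ nonempty groups and a constant $\beta\ge0$, let

$$\mathrm{Cost}_\beta(P)=\log I+\log B(I,K)+\beta IK+\sum_{S\in P}f(N_S),\qquad f(x)=\log\frac{(|x|+d)!}{d!\,x_1!\cdots x_J!}.$$

Here $|x|$ is the sum of the entries of $x$, and $B(I,K)$ counts the partitions of $I$ values into at most $K$ groups. The MODL criterion is $\mathrm{Cost}_0$, and its exact minimizers are the *Bayes optimal groupings*. Taking $\beta>0$ replaces the uniform prior on $K$ by a prior proportional to $e^{-\beta IK}$.

**Definition 1:** Fix distinct class distributions $\theta_1,\dots,\theta_{K_0}$ with positive entries, and shares $w_1\ge\dots\ge w_{K_0}>0$ that sum to 1. A *planted pattern* is a sequence of data sets, indexed by $I\to\infty$, such that:

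1. the values are divided by a true partition $P_0=\{G_1,\dots,G_{K_0}\}$, with $|G_k|/I\to w_k$;
2. the frequencies are not random, $m\to\infty$, and $\log(n/m)=o(I)$;
3. the class labels are independent, with distribution $\theta_k$ for the values of $G_k$.

We write w.h.p. for "with probability tending to 1". We put $W_r=w_1+\dots+w_r$, with $W_0=0$.

**Definition 2:** The *imbalance* of the pattern is

$$\Delta=\max_{1\le r\le K_0}\ \frac1r\left[\frac{W_r}{\pi}-\log\Big(1+\frac r{K_0}\Big)\right].$$

Thus $\Delta<0$ means that $W_r<\pi\log(1+r/K_0)$ for every $r\ge1$.

### 2.3 Evaluation of the Number of Groups

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let

$$g_L=\max_{c_1,\dots,c_L\in\mathbb R^d}E\max_{l\le L}\Big(\langle c_l,Z\rangle-\tfrac12\|c_l\|^2\Big).$$

The best $L$-point quantizer of $Z$ has mean squared error $d-2g_L$. We have $g_1=0$ and $g_L\le d/2$, and $g_2=1/\pi$ in every dimension (Flury, 1990). For a vector $\mathbf L=(L_1,\dots,L_{K_0})$ of positive integers and $b\ge0$, put

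$$\Psi_b(\mathbf L)=\log\frac{|\mathbf L|}{K_0}+b\,(|\mathbf L|-K_0)-\sum_kw_k\,g_{L_k}.$$

This is the limiting cost per value of cutting each $G_k$ into $L_k$ pieces. It vanishes at $\mathbf 1=(1,\dots,1)$.

**Theorem 1:** Consider a planted pattern with equal frequencies and $(\log m)/I\to\alpha<\infty$. Let $b=\beta+d\alpha/2$. Then, w.h.p., every minimizer of $\mathrm{Cost}_\beta$ has $|\mathbf L|$ groups for some minimizer $\mathbf L$ of $\Psi_b$.

For $L\ge3$, the numbers $g_L$ depend on the number of classes. The next theorem shows that they play no part in deciding whether spurious groups appear.

**Theorem 2:** For all shares, all $J\ge2$ and all $b\ge0$, the vector $\mathbf 1$ is the unique minimizer of $\Psi_b$ if and only if $b>\Delta$. If $b<\Delta$, it is not a minimizer.

### 2.4 The Recovery Condition

Let $C$ be the smallest Chernoff information between two true groups:

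$$C=\min_{k\ne l}\ \max_{0\le s\le1}\Big(-\log\sum_j\theta_{kj}^{1-s}\theta_{lj}^s\Big).$$

We call the frequencies *sufficient* if $K_0=1$ or $\liminf m/\log I>1/C$. No method can guarantee exact recovery with a smaller constant (see the remark in Appendix A.4).

**Theorem 3:** Consider a planted pattern.

1. If $\Delta<0$, the Bayes optimal grouping has $K_0$ groups w.h.p. If the frequencies are also sufficient, it equals $P_0$ w.h.p.
2. Suppose that $\Delta>0$, that the frequencies are equal and that $(\log m)/I\to\alpha\in[0,\infty]$. If $\alpha<2\Delta/(J-1)$, the Bayes optimal grouping has more than $K_0$ groups w.h.p. If $\alpha>2\Delta/(J-1)$, it equals $P_0$ w.h.p.

As the imbalance crosses zero, the common frequency needed for exact recovery therefore jumps from

$$(1+o(1))\frac{\log I}{C}\qquad\text{to}\qquad\exp\Big(\frac{2\Delta+o(1)}{J-1}\,I\Big).$$

The second rate does not depend on how well the class distributions are separated.

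### 2.5 Correction of the Prior

**Theorem 4:** In every planted pattern, the minimizers of $\mathrm{Cost}_{1/\pi}$ have $K_0$ groups w.h.p., and they equal $P_0$ w.h.p. if the frequencies are sufficient. For every $\beta\in[0,1/\pi)$ and every $J\ge2$, there is a planted pattern with sufficient frequencies in which the minimizers of $\mathrm{Cost}_\beta$ have more than $K_0$ groups w.h.p.

The added term depends only on $I$ and $K$. The criterion stays free of tuning parameters, and the merge algorithms of Boullé (2005) can be run on it.

## 3 Examples

The figures in this section are computed from Definition 2. Table 1 gives the bounds that the cumulative shares must stay below.

| $K_0$ | $W_1$ | $W_2$ | $W_3$ |
|---|---|---|---|
| 1 or 2 | none | none | none |
| 3 | 0.904 | none | none |
| 4 | 0.701 | none | none |
| 5 | 0.573 | none | none |
| 8 | 0.370 | 0.701 | none |
| 10 | 0.299 | 0.573 | 0.824 |

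Table 1. Values of $\pi\log(1+r/K_0)$, to three decimals, when they are below 1

The largest group often settles the matter. Put $a=e^{1/\pi}-1=0.374802\ldots$ By concavity, $\pi\log(1+x)\ge x/a$ on $[0,a]$, and the left side exceeds 1 for $x>a$. Hence $\Delta<0$ when $w_1\le2.66/K_0$. On the other hand, $\Delta>0$ when $w_1\ge\pi/K_0$. A largest group of 2.66 times the average size is thus harmless, while one of $\pi$ times the average size leads to the exponential regime.

The noise and mixture patterns of Boullé (2005) have $\Delta<0$. In contrast, take two classes and ten groups, one holding half of the values and the others sharing the rest equally. Then $\Delta=1/(2\pi)-\log1.1\approx0.064$, and the logarithm of the required frequency grows like $0.128\,I$.

## 4 Conclusion

On planted patterns, the MODL grouping is as efficient as any method when $\Delta<0$. With equal frequencies and $\Delta>0$, it needs exponentially many instances. One extra term in the prior restores the optimal threshold for all group sizes.

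These results are asymptotic and concern the exact minimizer. They leave open the case $\Delta=0$ for the original criterion. They also do not measure the sensitivity that the corrected prior may lose at small frequencies.

## Appendix A

We first estimate the criterion, then prove the four theorems in order.

### A.1 Estimates of the criterion

Let $D$ be the Kullback-Leibler divergence, and let $\hat\theta_i$ and $\hat\theta_S$ be the observed class distributions of a value and of a group. For $i\in G_k$ and a class distribution $\eta$, put

$$Y_i=n_iD(\hat\theta_i\|\theta_k),\qquad \ell_i(\eta)=\sum_jn_{ij}\log\frac{\eta_j}{\theta_{kj}}=Y_i-n_iD(\hat\theta_i\|\eta).$$

The *gain* of a partition is

$$\Gamma(P)=\sum_{S\in P}\max_\eta\sum_{i\in S}\ell_i(\eta)=\sum_{S\in P}\sum_{i\in S}\ell_i(\hat\theta_S).$$

Give the space $\{v:\sum_jv_j=0\}$ the inner product $\sum_jv_jv'_j/\theta_{kj}$, and identify it with $\mathbb R^d$. The vector $Z_i=\sqrt{n_i}(\hat\theta_i-\theta_k)$ tends in law to $Z$. It satisfies $E\|Z_i\|^2=d$ and has bounded fourth moment. Since $0\le Y_i\le\|Z_i\|^2$, Chebyshev's inequality gives, w.h.p., $\Gamma(P)\le\sum_iY_i\le JI$ for all $P$. For bounded $c$, Taylor's formula gives

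$$\ell_i(\theta_k+c/\sqrt{n_i})=\langle c,Z_i\rangle-\tfrac12\|c\|^2+O\big((1+\|Z_i\|)/\sqrt{n_i}\big).\tag{1}$$

By Stirling's formula, $f(x)=-\sum_jx_j\log(x_j/|x|)+R(x)$, where

$$R(x)=(d+\tfrac12)\log|x|-\tfrac12\sum_j\log(x_j+1)+O(1).$$

Hence $R(x)\ge\frac d2\log|x|-\kappa$ for a constant $\kappa$. Moreover, $R(x)=\frac d2\log|x|+O(1)$ when the proportions $x_j/|x|$ stay away from 0. Up to a term that does not depend on $P$,

$$\mathrm{Cost}_\beta(P)=\log B(I,K)+\beta IK+\sum_{S\in P}R(N_S)-\Gamma(P).\tag{2}$$

Counting labelings gives $K^I/K!\le B(I,K)\le K^I$. Put $b_I=\beta+(\frac d2\log m-\kappa)/I$, which is nonnegative for large $I$. Since $\Gamma(P_0)\ge0$ and $\log(n/m)=o(I)$, we obtain, w.h.p. and for all $P$,

$$\mathrm{Cost}_\beta(P)-\mathrm{Cost}_\beta(P_0)\ge\log B(I,K)-I\log K_0+(K-K_0)Ib_I-\Gamma(P)-o(I).\tag{3}$$

Fix $\delta>0$ so small that the closed balls $V_k=\{\eta:\|\eta-\theta_k\|_1\le\delta\}$ are disjoint and contain only positive distributions. Let $L_k(P)$ be the number of groups $S\in P$ with $\hat\theta_S\in V_k$.

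**Lemma 1:** Fix $\bar K$ and $\xi>0$. There is $\gamma>0$ such that, w.h.p., every partition with at most $\bar K$ groups satisfies:

1. $\Gamma(P)\le JI-\gamma mI$ if some $L_k(P)$ is zero;
2. $\Gamma(P)\le I\sum_kw_kg_{L_k(P)}+\xi I$ otherwise.

**Proof:** W.h.p., at least half of the values of each $G_k$ satisfy $\|\hat\theta_i-\theta_k\|_1\le\delta/2$. For any such value and any $\eta\notin V_k$, Pinsker's inequality gives $\ell_i(\eta)\le Y_i-m\delta^2/8$. This proves the first claim.

For the second claim, fix $T>0$ and write $[v]_T=\max(-T,\min(v,T))$. Let $\eta_1,\dots,\eta_L$ be the class distributions of the groups that fall in $V_k$. Suppose that $i\in G_k$, $Y_i\le T$ and $m$ is large. Then $\|\hat\theta_i-\theta_k\|_1\le\delta/2$, so $\ell_i\le-T$ outside $V_k$. Every $i\in G_k$ therefore contributes to $\Gamma(P)$ at most

$$\big[\max_{l\le L}\ell_i(\eta_l)\big]_T+2Y_i\,\mathbf 1\{Y_i>T\}.$$

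The second terms sum to $O(I/T)$ w.h.p., because $EY_i^2$ is bounded.

The first term is a truncated maximum of $L$ linear functions of $N_i$. Such functions form a bounded VC-subgraph class. The uniform law of large numbers for these classes follows from symmetrization and needs only independence (van der Vaart and Wellner, 1996, Sections 2.3 and 2.6). The sum of the first terms is thus within $o_P(I)$ of its expectation, uniformly in $\eta_1,\dots,\eta_L$.

It remains to bound each expectation by $g_L+\xi/2$ when $T$ and $n_i$ are both large. Take any sequence of choices of $T$, $n_i$ and the $\eta_l$, with $T\to\infty$ and $n_i\to\infty$. Along a subsequence, each $c_l=\sqrt{n_i}(\eta_l-\theta_k)$ converges or goes to infinity. In the first case (1) applies. In the second, $\ell_i(\eta_l)\to-\infty$ in probability, by Pinsker's inequality.

The truncated maximum thus converges in law to a maximum of at most $L$ terms $\langle c,Z\rangle-\|c\|^2/2$, or to $-\infty$. It is bounded above by the uniformly integrable $Y_i$. By Fatou's lemma, the upper limit of its expectation is at most $g_L$. ∎

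**Lemma 2:** In a planted pattern, w.h.p., every minimizer $\hat P$ of $\mathrm{Cost}_\beta$ has a bounded number $\hat K$ of groups, and the vector $\mathbf L=(L_k(\hat P))_k$ has positive entries. Moreover, $\hat K\ge|\mathbf L|$ and

$$0\ge\frac{\mathrm{Cost}_\beta(\hat P)-\mathrm{Cost}_\beta(P_0)}I\ge\Psi_{b_I}(\mathbf L)+\log\frac{\hat K}{|\mathbf L|}-o_P(1).\tag{4}$$

**Proof:** Choose an integer $\bar K>K_0e^{J+1}$. As $B(I,K)$ is nondecreasing in $K$ and $\Gamma\le JI$, the right side of (3) is positive for all $K\ge\bar K$. If some $L_k$ is zero, Lemma 1 shows that it is at least $\gamma mI-O(I+\log m)$, which is also positive. A minimizer is in neither case. We have $\hat K\ge|\mathbf L|$ because the balls are disjoint, and (4) follows from (3) and Lemma 1. ∎

### A.2 Proof of Theorem 1

Fix any vector $\mathbf L'$ of positive integers. For each $k$, take an optimal quantizer $c_1,\dots,c_{L'_k}$ of $Z$. It exists, and its Voronoi cells have positive mass (Graf and Luschgy, 2000, Section 4). Cut $G_k$ according to the cell that contains $Z_i$, and call the resulting partition $P'$.

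Evaluate the likelihood of the $l$-th piece at $\theta_k+c_l/\sqrt m$. By (1), the central limit theorem and the law of large numbers,

$$\Gamma(P')\ge I\sum_kw_kg_{L'_k}-o_P(I).$$

Each piece holds a positive share of the values, and $\sum_i\|Z_i\|=O_P(I)$. Its class distribution therefore tends to $\theta_k$, and its term $R$ equals $\frac d2\log m+o_P(I)$. The same holds for the true groups. Also, $\Gamma(P_0)=O_P(1)$, since it is at most a sum of $K_0$ chi-square statistics of mean $d$. By (2),

$$\mathrm{Cost}_\beta(P')-\mathrm{Cost}_\beta(P_0)\le I\,\Psi_b(\mathbf L')+o_P(I).$$

Now let $\mathbf L'$ minimize $\Psi_b$, which is possible because $g_L\le d/2$. Compare with (4), where $b_I\to b$ and the pair $(\hat K,\mathbf L)$ ranges over a finite set. W.h.p., $\hat K=|\mathbf L|$ and $\mathbf L$ minimizes $\Psi_b$. ∎

### A.3 Proof of Theorem 2

Recall that $a=e^{1/\pi}-1$. Let $\varepsilon=0.00425$, which exceeds $1/(24\pi^2)$, and let $H_L=\log(1+(L-1)a)$. Define

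$$h_1=0,\qquad h_2=\frac1\pi,\qquad h_3=\frac{27}{16\pi},\qquad h_L=H_L-\varepsilon\quad(L\ge4).$$

All the increments $h_L-h_{L-1}$ lie in $(0,1/\pi]$. We use two known results.

- **Gou and Long (2026, Theorem 1).** For $d\ge2$, the best three-point quantizer of $Z$ has mean squared error $d-27/(8\pi)$.
- **Mulgund (2026, Corollary 2.7).** If $u_1,\dots,u_L$ have norm at most 1, then $E\max_l\langle u_l,Z\rangle\le\omega_L$, where $\omega_L=\sqrt{L/(L-1)}\,M_L$ and $M_L$ is the expected maximum of $L$ independent standard Gaussian variables.

**Lemma 3:** In every dimension, $g_L\le h_L$ for all $L$.

**Proof:** For $d=1$, this follows from $g_2=h_2$ and $g_L\le1/2<h_3$. For $d\ge2$, the cases $L\le3$ are the results of Flury and of Gou and Long. Let $L\ge4$.

*Step 1: two constraints.* Let the cells of an optimal quantizer have masses $p_l$ and centroids of norms $r_l$. Then $2g_L=\sum_lp_lr_l^2$. Mulgund's inequality, applied to the directions of the centroids, gives $\sum_lp_lr_l\le\omega_L$.

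Let $\phi$ and $\bar\Phi=1-\Phi$ be the Gaussian density and upper tail, and let $\rho=\phi/\bar\Phi$. We use the standard facts $\rho'=\rho(\rho-t)$ and $0<\rho'<1$. A half-space of mass $\bar\Phi(t)$ has centroid norm $\rho(t)$, and no set of that mass has a larger one. Hence $p_l\le q_l$, where $q_l\in(0,1]$ is the mass of the half-space with centroid norm $r_l$.

*Step 2: a tangent bound.* For $0\le\mu\le2$, define

$$\chi_\mu(p)=p\big(\rho(t)^2-\mu\rho(t)\big)\quad\text{at }p=\bar\Phi(t),\qquad\chi_\mu(1)=0.$$

Differentiating twice in $p$ gives

$$\chi_\mu''(p)=\frac{\mu-2\rho\,(1-(\rho-t)^2)}{\phi(t)}.$$

Since $\rho$ increases and $\rho-t$ is positive and decreases, $\chi_\mu$ is first concave and then convex in $p$. The concave part includes all $t\ge0.9$, because $2\rho(1-(\rho-t)^2)>2.03$ at $t=0.9$. The tangent at such a $t$ is $\lambda+\nu p$, with

$$\lambda=\bar\Phi(t)(2\rho-\mu)(\rho-t)>0,\qquad\nu=2t\rho-\rho^2-\mu t.$$

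If this tangent lies above $\chi_\mu$ at a point $p_+$, it lies above $\chi_\mu$ on all of $(0,p_+]$. Since $p_l\le q_l$, each cell satisfies

$$p_l(r_l^2-\mu r_l-\nu)\le\max\big(0,\ \chi_\mu(q_l)-\nu q_l\big).\tag{5}$$

If every $q_l$ is at most such a $p_+$, summing (5) yields

$$2g_L\le\mu\,\omega_L+\nu+L\lambda.\tag{6}$$

When $\lambda+\nu\ge0$, we may take $p_+=1$, and (6) holds with no condition on the cells.

*Step 3: the range $4\le L\le55$.* Table 2 lists our choices of $t$ and $\mu$. The values of $M_L$ are those of Harter (1961).

| $L$ | $t$ | $\mu$ | $\lambda$ | $\nu$ | $\omega_L\le$ | bound (6) $\le$ | $2h_L\ge$ |
|---|---|---|---|---|---|---|---|
| 4 | 0.9 | 1.56 | 0.13370 | −0.89173 | 1.1887 | 1.4975 | 1.4984 |
| 5 | 1 | 1.56 | 0.12416 | −0.83577 | 1.3003 | 1.814 | 1.823 |
| 6 | 1 | 1.56 | 0.12416 | −0.83577 | 1.3882 | 2.075 | 2.102 |
| 7 | 1 | 1.56 | 0.12416 | −0.83577 | 1.4606 | 2.312 | 2.348 |
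| 8 | 1 | 1.56 | 0.12416 | −0.83577 | 1.5220 | 2.532 | 2.566 |
| 9 | 1.25 | 1.15 | 0.11674 | −0.10427 | 1.5752 | 2.758 | 2.763 |
| 10 | 1.25 | 1.15 | 0.11674 | −0.10427 | 1.6221 | 2.929 | 2.942 |
| 11 | 1.25 | 1.15 | 0.11674 | −0.10427 | 1.6640 | 3.094 | 3.106 |
| 12 | 1.25 | 1.15 | 0.11674 | −0.10427 | 1.7018 | 3.254 | 3.258 |
| 13 | 1.6 | 1.5 | 0.05923 | −0.01989 | 1.753 | 3.380 | 3.400 |
| 22 | 1.6 | 1.5 | 0.05923 | −0.01989 | 2.015 | 4.306 | 4.357 |
| 23 | 1.9 | 1.8 | 0.03062 | 0.04182 | 2.016 | 4.375 | 4.439 |
| 55 | 1.9 | 1.8 | 0.03062 | 0.04182 | 2.392 | 6.032 | 6.103 |

Table 2. Tangents used in Lemma 3, with $\lambda$ and $\nu$ rounded to five decimals

The last four rows cover two intervals. The sequence $M_L$ is concave, because $M_{L+1}-M_L=\int\Phi^L(1-\Phi)$ decreases. From $M_{16}=1.76599$, $M_{17}=1.79394$, $M_{35}=2.10661$ and $M_{36}=2.11812$, we get

$$\omega_L\le1.041\,\big(1.767+0.028(L-16)\big)\qquad(13\le L\le22),$$
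$$\omega_L\le1.023\,\big(2.108+0.0115(L-35)\big)\qquad(23\le L\le55).$$

The table uses these bounds. They make (6) affine in $L$, while $h_L$ is concave, so checking the endpoints is enough.

For $9\le L\le55$, we have $\lambda+\nu>0$, and the table proves the claim.

For $4\le L\le8$, take $p_+=\bar\Phi(0.11)\approx0.45620$. There $\chi_0\approx0.34467$ and $\chi_{1.56}\approx-0.27392$, while the two tangents take the larger values $-0.27311$ and $-0.25712$. The table thus proves the claim unless some $q_l$ exceeds $p_+$.

In that case, use the same $t$ with $\mu=0$. The tangent coefficients $(\lambda_0,\nu_0)$ are approximately $(0.29038,\,0.51227)$ for $t=0.9$ and $(0.25413,\,0.72423)$ for $t=1$. Both tangents lie above $\chi_0$ on $(0,1]$. Also, $\chi_0'=\rho(2t-\rho)<0$ for $p_+\le p<1$. Summing (5), with the exceptional cell treated separately, gives

$$2g_L\le\nu_0+(L-1)\lambda_0+\big(\chi_0(p_+)-\nu_0p_+\big),$$

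where the last bracket is positive. For $L=4,\dots,8$, the right side is below $1.495$, $1.756$, $2.010$, $2.264$ and $2.518$. Each of these is below $2h_L$.

*Step 4: the range $L\ge56$.* Take $\mu=0$ and $\bar\Phi(t)=1/L$, so that $t>2.1$ and $\nu>0$. Then (6) reads $2g_L\le\rho(t)^2$. The function $-\log\bar\Phi-\rho^2/2$ has derivative $\rho(1-\rho')>0$ and exceeds $0.99$ at $2.1$. Since $\log a>-0.982$,

$$g_L\le\log L-0.99<\log(La)-\varepsilon\le h_L.\qquad∎$$

**Lemma 4:** If $a\ge x_2\ge x_3\ge\dots\ge0$, with finitely many nonzero terms, then

$$\pi\sum_{l\ge2}(h_l-h_{l-1})\log(1+x_l)\le\log\Big(1+\sum_{l\ge2}x_l\Big).$$

**Proof:** The term $l=2$ equals $\log(1+x_2)$, so we may assume $x_3>0$. Put

$$x=x_3,\qquad u=\log(1+x)\le\frac1\pi,\qquad y=\frac{\sum_{l\ge3}x_l}{(1+a)x}\ge\frac1{1+a}.$$

Let $A$ be the part of the left side with $l\ge3$. Since $x_2\le a$, it is enough to prove $A\le\log(1+yx)$.

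For $s\in(0,x]$, let $\Lambda(s)=\max\{l:x_l\ge s\}$, which is at least 3. Let $U$ be the uniform distribution on $(0,x]$, and let $Q$ have density $1/(u(1+s))$ there. Direct computation gives

$$A=\pi u\Big(E_Qh_\Lambda-\frac1\pi\Big),\qquad E_U\Lambda=2+(1+a)y,\qquad E_Ue^{H_\Lambda}=(1+a)(1+ay),$$

$$D(Q\|U)=\log\frac{\sinh(u/2)}{u/2}\le\frac{u^2}{24}\le\varepsilon.$$

The Gibbs inequality states that $E_QH_\Lambda\le\log E_Ue^{H_\Lambda}+D(Q\|U)$. With $\sigma=H_3-\varepsilon-h_3>0.0179$, it yields

$$A\le\pi u\,\big[\log(1+ay)-\sigma\,Q(\Lambda=3)\big].\tag{7}$$

Suppose that $y\ge1$. The function $v\mapsto\log(1+y(e^v-1))$ is concave and vanishes at 0. Comparing its values at $u$ and $1/\pi$ gives $\pi u\log(1+ay)\le\log(1+yx)$, as required.

Suppose that $y<1$. Then $U(\Lambda\ge4)\le E_U\Lambda-3<a$, and $dQ/dU\le x/u\le\pi a$. Hence $Q(\Lambda=3)\ge1-\pi a^2>0.55$, and $\sigma Q(\Lambda=3)>0.0098$. The function $\log(1+ay)-y/\pi$ decreases for $y\ge1/(1+a)$ and is below $0.0096$ at $y=1/(1+a)$. So (7) gives $A\le uy$. Finally, $uy\le\log(1+yx)$ by Bernoulli's inequality. ∎

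**Proof of Theorem 2:** Let $r$ attain the maximum in Definition 2. Cutting the $r$ largest groups in two gives $\Psi_b=r(b-\Delta)$. This settles the cases $b\le\Delta$.

Now let $b>\Delta$ and $\mathbf L\ne\mathbf 1$. For $l\ge2$, let $r_l$ be the number of indices $k$ with $L_k\ge l$. Then $r_2\ge1$ and $\sum_{l\ge2}r_l=|\mathbf L|-K_0$. Define $x_l$ by

$$\pi\log(1+x_l)=\min\big(W_{r_l},\ \pi\log(1+r_l/K_0)\big).$$

This sequence is nonincreasing, and $x_2\le a$ because $W_r\le1$. Since $b\ge0$ and $b>\Delta$,

$$x_l\le r_l/K_0\qquad\text{and}\qquad W_{r_l}\le\pi\log(1+x_l)+\pi br_l.$$

For $l=2$, one of these inequalities is strict: if the first is an equality, the second is strict because $b>\Delta$. By Lemmas 3 and 4 and the bound $h_l-h_{l-1}\le1/\pi$,

$$\sum_kw_kg_{L_k}\le\sum_{l\ge2}(h_l-h_{l-1})W_{r_l}\le\log\Big(1+\sum_{l\ge2}x_l\Big)+b\sum_{l\ge2}r_l\le\log\frac{|\mathbf L|}{K_0}+b(|\mathbf L|-K_0).$$

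One of the last two inequalities is strict, so $\Psi_b(\mathbf L)>0$. ∎

### A.4 Proofs of Theorems 3 and 4

**Lemma 5:** In a planted pattern with $\liminf b_I>\Delta$, every minimizer of $\mathrm{Cost}_\beta$ has $K_0$ groups w.h.p. If the frequencies are sufficient, it equals $P_0$ w.h.p.

**Proof:** Choose $b\ge0$ with $\Delta<b\le b_I$ for all large $I$. Then $\Psi_{b_I}\ge\Psi_b$, so (4) and Theorem 2 force $\mathbf L=\mathbf 1$ and $\hat K=K_0$. As $\delta$ can be arbitrarily small, the groups can be numbered $S_1,\dots,S_{K_0}$ so that $\hat\theta_{S_k}\to\theta_k$ in probability.

We next use the classical optimality condition for concave impurities (see Chou, 1991). We have $e^{-f(x)}=\int\prod_j\eta_j^{x_j}\,d\eta$, where $d\eta$ is the uniform probability on the simplex. By Hölder's inequality, this extends $f$ to a concave function on $[0,\infty)^J$, with $f(0)=0$. Moving a value to another existing group does not increase $K$. Optimality and concavity therefore give, for all $i\in S_l$ and all $k$,

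$$\nabla f(N_{S_l})\cdot N_i\le\nabla f(N_{S_k})\cdot N_i.$$

With $\psi$ the digamma function, $\partial_jf(x)=\psi(|x|+J)-\psi(x_j+1)$. Hence $\partial_jf(N_{S_k})\to-\log\theta_{kj}$ in probability.

Fix $\xi\in(0,C)$. It follows that, w.h.p., every value $i\in G_k\cap S_l$ with $l\ne k$ satisfies $\ell_i(\theta_l)\ge-\xi n_i$. For fixed $i$ and $l$, Chernoff's bound shows that this inequality has probability at most $e^{-n_i(C-\xi)}$. The probability of a misplaced value is thus at most $IK_0e^{-m(C-\xi)}+o(1)$. For sufficient frequencies and small $\xi$, this tends to 0. ∎

**Proof of Theorem 3:** Take $\beta=0$. If $\Delta<0$, Lemma 5 applies because $b_I\ge0$. If $d\alpha/2>\Delta>0$, it applies again, and the frequencies are sufficient because they grow at least exponentially. If $d\alpha/2<\Delta$, Theorem 2 shows that $\mathbf 1$ does not minimize $\Psi_{d\alpha/2}$, so Theorem 1 gives $\hat K>K_0$ w.h.p. ∎

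**Proof of Theorem 4:** Every pattern has $\Delta<1/\pi$, so Lemma 5 applies with $\beta=1/\pi$. If $\beta<1/\pi$, choose $K_0$ large and $w_1$ close to 1, so that

$$\Delta\ge w_1/\pi-\log(1+1/K_0)>\beta.$$

Take all frequencies equal to $I$. They are sufficient and $\alpha=0$, so Theorems 1 and 2 give $\hat K>K_0$ w.h.p. ∎

**Remark:** A standard argument shows that the constant $1/C$ cannot be improved. Let $K_0\ge2$, and let the frequencies be equal with $\limsup m/\log I<1/C$. Assign the values uniformly at random to groups of the prescribed sizes.

For a pair $k,l$ that attains $C$, some distribution $\theta^*$ satisfies $D(\theta^*\|\theta_k)=D(\theta^*\|\theta_l)=C$ (Cover and Thomas, 2006, Section 11.9). A count vector $x$ with $|x|=m$ and $x/m\to\theta^*$ has probability $e^{-m(C+o(1))}\gg1/I$ under both $\theta_k$ and $\theta_l$. The number of values with counts $x$ thus tends to infinity in probability in both groups. Permuting the memberships of these values leaves the posterior probability unchanged. Every method therefore recovers $P_0$ with probability tending to 0.
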